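\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_{\mathrm{stat}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}_1^+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{{\alpha\beta}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{A short proof of well-posedness for the mean-field equations of
multi-population neural networks with random synaptic weights}
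\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The mean-field equations of a network of rate neurons with independent Gaussian
weights are driven by a Gaussian field whose covariance depends on the law of the
unknown. Faugeras, Touboul and Cessac proved that on a finite time interval these
equations have a unique solution, which is the limit in law of an explicit
iteration. We give a short proof of their theorem. The Gaussian field is obtained
by applying to the firing rates one fixed bounded linear operator of
$L^2([0,1])$. The equations then become a Lipschitz integral equation, and
Picard's argument applies. We assume that the rate functions are bounded and
Lipschitz, that the linear part of the dynamics is continuous in time, and that
the inputs and noise coefficients are bounded. Neither the noise nor the initial
condition has to be nondegenerate. For constant coefficients with a stable linear
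part, and under an explicit contraction condition, the same argument gives a
unique stationary solution.

\medskip
{\noindent\bf Keywords:} mean-field equations, random connectivities,
multi-population networks, isonormal process, Picard iteration.

\section{Introduction}

A cortical column contains far too many neurons to be described cell by cell.
Mean-field theory replaces it by one typical neuron per population, subject to an
effective field which stands for all the others. When the synaptic weights are
random, with variance of order $1/N$ in a network of $N$ neurons, this field
remains random in the limit. It is Gaussian, and its covariance is given by the
two-time correlations of the firing rates that it produces. One must therefore
show that this circular description defines one and only one process.

Equations of this kind go back to Amari \cite{amari} and to Sompolinsky, Crisanti
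and Sommers \cite{scs}. Ben Arous and Guionnet \cite{bag} derived their spin-glass
counterpart rigorously. For networks with several populations, Faugeras, Touboul
and Cessac \cite{ftc} proved existence, uniqueness and convergence of the natural
iteration. They establish tightness by a fourth-moment computation. They then show
that the means and covariances are Cauchy sequences, by bounding variances and
two-time determinants from below and estimating iterated singular integrals. The
lower bounds require a nondegenerate noise and a nondegenerate initial condition.

Later, Cabana and Touboul \cite{ct1,ct2} characterized the limit of such networks
through an implicit equation for its Girsanov density, using estimates in
Wasserstein distance. Faugeras and Tanr\'e \cite{ft} gave, for one population, a
constructive uniqueness proof based on a description of the limit by Volterra
kernels. Both approaches change the probability measure, and so again need noise.
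For a different model, which has no Brownian noise but has response terms,
Celentano, Cheng and Montanari \cite{ccm} built a contraction on a space of
correlation and response kernels, comparing covariances through couplings of
Gaussian processes.

The work closest to ours in method is that of Chaintron, Chizat and Maass on the
training of residual networks. In \cite{resnet1} they construct the limit dynamics
in a space of square-integrable continuous processes. In \cite{resnet2} they
represent the Gaussian initial weights by isonormal maps from a Hilbert space
$\mathcal H$ into $L^2(\Omega)$. With these maps and their adjoints, the limit
model becomes an ordinary differential equation in $\mathcal H$. The view of a
large Gaussian matrix as a linear operator on random variables also appears in the
Tensor Programs of Yang and Littwin \cite{yl}. The isonormal process itself is
classical \cite{nualart}, and so is Picard's method for mean-field equations
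\cite{sznitman}.

In this paper we apply the isonormal representation to the equations of
\cite{ftc}, taking for $\mathcal H$ the space $L^2(\Omega)$ \emph{itself}. The
output of the operator can then be fed back into it. All the iterates, from all
starting points, live on one probability space, and a single inequality gives
existence, uniqueness and convergence. There is no tightness argument, no change of
measure, and no space of laws or kernels to metrize and prove complete.

Section~\ref{sec:model} recalls the equations. Section~\ref{sec:finite} contains
the whole proof of the main theorem of \cite{ftc}, under weaker assumptions. The
two sections that follow are complements: Section~\ref{sec:stat} treats stationary
solutions under a contraction condition, and Section~\ref{sec:algo} bounds the
error on the iterated means and covariances. Like the theorem of \cite{ftc}, our
results concern the mean-field equations, and not the convergence of the finite
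network towards them. The constants are listed in Appendix~\ref{app:constants}.

\section{Mean-field equations for several populations}\label{sec:model}

\subsection{The model}

There are $P$ populations. The weight from a neuron of population $\beta$, of size
$N_\beta$, to a neuron of population $\alpha$ is Gaussian with mean
$\bar J_\ab/N_\beta$ and variance $\sigma_\ab^2/N_\beta$. A neuron of population
$\beta$ with potential $v$ fires at rate $S_\beta(v)$. Synapses act as linear
filters of order $k$, so the mean-field state has dimension $d=kP$. Its first $P$
coordinates are the potentials. The inputs act on its last $P$ coordinates, and we
denote by $B:\R^P\to\R^d$ the corresponding isometric inclusion.

The other data are two $d\times d$ matrices $L(t)$ and $F(t)$, which describe the
filters and the noise, an input $I(t)\in\R^P$, a $d$-dimensional Brownian motion
$W$, and a random initial condition $Z_0\in\R^d$ independent of $W$.

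\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item $L$ is continuous on $[t_0,T]$.
\item $F$ and $I$ are measurable and bounded on $[t_0,T]$.
\item Each $S_\beta:\R\to\R$ is bounded and Lipschitz.
\end{enumerate}
\end{assumption}

In \cite{ftc} it is assumed in addition that the $S_\beta$ are smooth, that the
singular values of $F(t)$ are bounded away from zero, and that $Z_0$ is a
nondegenerate Gaussian vector.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated matrix
norm, and $\|\zeta\|_2=\E[|\zeta|^2]^{1/2}$ for a random variable or vector
$\zeta$. The space $\C=C([t_0,T],\R^d)$ carries the uniform norm, and $\M(\C)$ is
the set of Borel probability measures on $\C$.

\subsection{The mean-field equations}

\begin{definition}\label{def:U}
Let $X$ be a process with law $\nu\in\M(\C)$. An \emph{effective interaction
process} for $\nu$ is a jointly measurable Gaussian process
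$U_t=(U_\ab(t))_{1\le\alpha,\beta\le P}$, independent of $(Z_0,W)$, with
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[U_\ab(t)]&=\bar J_\ab\,\E[S_\beta(X_\beta(t))],\\
\Cov\big(U_\ab(t),U_{\alpha'\beta'}(s)\big)
&=\delta_{\alpha\alpha'}\delta_{\beta\beta'}\,\sigma_\ab^2\,
\E[S_\beta(X_\beta(t))S_\beta(X_\beta(s))].
\end{aligned}
\end{equation}
\end{definition}

Let $\one=(1,\dots,1)^T\in\R^P$. The mean-field equation is\footnote{Since $L$ is
arbitrary, the sign in front of it is a matter of convention. We follow the
integrated form of the equation in \cite{ftc}.}
\[
dV_t=\big(L(t)V_t+BU_t\one+BI(t)\big)\,dt+F(t)\,dW_t,\qquad V_{t_0}=Z_0,
\]
where $U$ is an effective interaction process for the law of $V$. Let
$\Phi(t,s)=\Phi(t,t_0)\Phi(s,t_0)^{-1}$ be the resolvent of $\dot x=L(t)x$. Without
interaction, the solution is the continuous process
\[
Y_t=\Phi(t,t_0)Z_0+\int_{t_0}^t\Phi(t,s)BI(s)\,ds+\int_{t_0}^t\Phi(t,s)F(s)\,dW_s .
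\]
By variation of constants, solving the mean-field equation means finding a fixed
point of the following map.

\begin{definition}\label{def:F}
For $\nu\in\M(\C)$, let $\F_k(\nu)\in\M(\C)$ be the law of the process
\begin{equation}\label{eq:F}
Y_t+\int_{t_0}^t\Phi(t,s)BU_s\one\,ds,\qquad t\in[t_0,T],
\end{equation}
where $U$ is an effective interaction process for $\nu$.
\end{definition}

Such a $U$ is constructed in Lemma~\ref{lem:field}, and the choice does not matter.
Indeed, $U$ has bounded second moments, so its paths are almost surely integrable
and the integral in \eqref{eq:F} is continuous in $t$. By Fubini's theorem, the
coordinates of this integral are orthogonal in $L^2$ to every variable orthogonal
to all the $U_\ab(s)$. They therefore lie in the closed linear span of the
$U_\ab(s)$. So the integral is a Gaussian process independent of $Y$, with mean and
covariance determined by \eqref{eq:moments}. This also shows that \emph{if $Z_0$ is
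Gaussian, then $\F_k(\nu)$ is Gaussian for every $\nu$.}

\section{Existence and uniqueness on a finite time interval}\label{sec:finite}

We work on $\Omega=[0,1]$ with Lebesgue measure, and use two standard facts about
this space.
\begin{enumerate}
\item[(a)] $L^2(\Omega)$ has a countable orthonormal basis $(e_j)_{j\ge1}$.
\item[(b)] Every Borel probability measure on a Polish space is the law of a random
variable defined on $\Omega$ \cite[Lemma 3.22]{kallenberg}.
\end{enumerate}
By (b) we may fix on $\Omega$ the pair $(Z_0,W)$ together with independent standard
Gaussian variables $\xi_j^\ab$, $j\ge1$, $1\le\alpha,\beta\le P$, which are
independent of $(Z_0,W)$. From now on a \emph{continuous process} is any
$\C$-valued random variable on $\Omega$. By (b) again, every $\nu\in\M(\C)$ is the
law of a continuous process.

\subsection{The synaptic weights as an operator}

For $h\in L^2(\Omega)$ put
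\begin{equation}\label{eq:J}
\J_\ab h=\bar J_\ab\,\E[h]+\sigma_\ab\sum_{j\ge1}\E[he_j]\,\xi_j^\ab .
\end{equation}
The coefficients $\E[he_j]$ are \emph{numbers}, whatever the dependence of $h$ on
$Z_0$, $W$ and $\xi$, and they are square summable. The terms of the series are
thus independent and centered, and it converges in $L^2$ and almost surely. We give
it the value $0$ where it diverges. The map $\J_\ab$ is linear from $L^2(\Omega)$
to itself, and by Parseval's identity
\begin{equation}\label{eq:Jnorm}
\|\J_\ab h\|_2^2=\bar J_\ab^2\,\E[h]^2+\sigma_\ab^2\|h\|_2^2\le c_\ab^2\|h\|_2^2,
\qquad c_\ab:=(\bar J_\ab^2+\sigma_\ab^2)^{1/2}.
\end{equation}
We define two constants $b,\ell\ge0$ by
\[
b^2=\sum_\alpha\Big(\sum_\beta c_\ab\|S_\beta\|_\infty\Big)^2,\qquad
\ell^2=\sum_{\alpha,\beta}c_\ab^2\Lip(S_\beta)^2 .
\]

\begin{lemma}\label{lem:field}
For every continuous process $X$, the process
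$U^X_\ab(t):=\J_\ab\big(S_\beta(X_\beta(t))\big)$ is an effective interaction
process for the law of $X$. For any two continuous processes $X,X'$ and every $t$,
\begin{equation}\label{eq:lip}
\|U^X_t\one\|_2\le b,\qquad
\|U^X_t\one-U^{X'}_t\one\|_2\le\ell\,\|X_t-X'_t\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
With $h=S_\beta(X_\beta(t))$, the coefficients in \eqref{eq:J} are continuous in
$t$ by dominated convergence. The partial sums are therefore jointly measurable in
$(t,\omega)$, and so is $U^X$. Each $U^X_\ab(t)$ is a constant plus a limit of
deterministic linear combinations of the $\xi_j^\ab$. Hence $U^X$ is Gaussian and
independent of $(Z_0,W)$. Its mean is read off \eqref{eq:J}. Its covariance is
\eqref{eq:moments}, because distinct pairs $(\alpha,\beta)$ use independent
variables and $\sum_j\E[he_j]\E[h'e_j]=\E[hh']$.

By \eqref{eq:Jnorm}, the coordinate $\alpha$ of $U^X_t\one$ has norm at most
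$\sum_\beta c_\ab\|S_\beta\|_\infty$. By linearity and \eqref{eq:Jnorm}, the
coordinate $\alpha$ of $U^X_t\one-U^{X'}_t\one$ has norm at most
$\sum_\beta c_\ab\Lip(S_\beta)\|X_\beta(t)-X'_\beta(t)\|_2$. We square and sum over
$\alpha$, using the Cauchy--Schwarz inequality in the second case, and get
\eqref{eq:lip}.
\end{proof}

\subsection{The Picard estimate}

For a continuous process $X$, define the continuous process
\[
\Psi(X)_t=Y_t+\int_{t_0}^t\Phi(t,s)BU^X_s\one\,ds .
\]
Lemma~\ref{lem:field} and Definition~\ref{def:F} give
\begin{equation}\label{eq:lift}
\Law(\Psi(X))=\F_k(\Law(X)).
\end{equation}
Let $\kappa=\max_{t_0\le s\le t\le T}\|\Phi(t,s)\|$ and
$D_t(X,X')=\big\|\sup_{t_0\le u\le t}|X_u-X'_u|\big\|_2\in[0,\infty]$.

\begin{lemma}\label{lem:picard}
For all continuous processes $X,X'$, all $t\in[t_0,T]$ and all $n\ge1$,
\begin{align}
D_t(\Psi X,\Psi X')&\le\kappa\int_{t_0}^t\min\{2b,\ \ell D_s(X,X')\}\,ds,
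\label{eq:step}\\
D_t(\Psi^nX,\Psi^nX')&\le 2b\,\kappa^n\ell^{n-1}\frac{(t-t_0)^n}{n!}.
\label{eq:iter}
\end{align}
\end{lemma}

\begin{proof}
The term $Y$ cancels in $\Psi X-\Psi X'$, so that almost surely
\[
\sup_{t_0\le u\le t}|\Psi(X)_u-\Psi(X')_u|
\le\kappa\int_{t_0}^t|U^X_s\one-U^{X'}_s\one|\,ds .
\]
Minkowski's integral inequality and \eqref{eq:lip} give \eqref{eq:step}. The first
term in the minimum gives \eqref{eq:iter} for $n=1$, and the second gives the step
from $n$ to $n+1$.
\end{proof}

\subsection{Existence, uniqueness and convergence of the iteration}

We denote by $\varepsilon_n=2b\,\kappa^n\ell^{n-1}(T-t_0)^n/n!$ the right-hand side
of \eqref{eq:iter} at $t=T$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $Z_0$ be any random vector of $\R^{kP}$
independent of $W$. Then $\F_k$ has exactly one fixed point $\nu_*$ in $\M(\C)$.
For every $\nu\in\M(\C)$, the iterates $\F_k^n(\nu)$ converge weakly to $\nu_*$.
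More precisely, for $n\ge1$ the laws $\F_k^n(\nu)$ and $\nu_*$ can be coupled so
that the uniform distance between the two paths has $L^2$ norm at most
$\varepsilon_n$. If $Z_0$ is Gaussian, then so are $\nu_*$ and all the
$\F_k^n(\nu)$, $n\ge1$.
\end{theorem}

\begin{proof}
Fix a continuous process $X$ and put $X^{n}=\Psi^nX$. Inequality \eqref{eq:iter}
with $X'=\Psi X$ gives $D_T(X^{n},X^{n+1})\le\varepsilon_n$, and
$\sum_n\varepsilon_n<\infty$. The series $\sum_{n\ge1}\sup_t|X^{n+1}_t-X^{n}_t|$
therefore converges almost surely and in $L^2$. So $X^n$ converges almost surely,
uniformly in $t$, to a continuous process $V$, and $D_T(X^n,V)\to0$. By
\eqref{eq:step}, also $D_T(X^{n+1},\Psi V)\to0$. Hence $\Psi V=V$ almost surely,
and $\nu_*=\Law(V)$ is a fixed point of $\F_k$ by \eqref{eq:lift}.

Now let $\nu\in\M(\C)$, and let $X'$ be a continuous process with law $\nu$. By
\eqref{eq:lift}, $\Psi^nX'$ has law $\F_k^n(\nu)$. By \eqref{eq:iter},
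\begin{equation}\label{eq:rate}
D_T(\Psi^nX',V)=D_T(\Psi^nX',\Psi^nV)\le\varepsilon_n\longrightarrow0 .
\end{equation}
This is the announced coupling, and it implies that $\F_k^n(\nu)\to\nu_*$ weakly.
If $\nu$ is a fixed point, this sequence is constant, so $\nu=\nu_*$. The last
assertion was noted after Definition~\ref{def:F}.
\end{proof}

\subsection*{Conclusion}
The main theorem of \cite[Section 3]{ftc} is the special case in which the $S_\beta$
are smooth, the noise is nondegenerate, $Z_0$ is a nondegenerate Gaussian vector,
and the iteration starts from a process equal to $Z_0$ at time $t_0$.

\begin{remark}
In \cite{ftc} the interaction process is taken to have continuous paths, while
Definition~\ref{def:U} asks only for measurability. This does not affect $\F_k$.
Moreover, when $Z_0$ is square integrable, the interaction process of the solution
can be chosen continuous. Indeed, the equation $V=\Psi V$ then gives
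$\|V_t-V_s\|_2=O(|t-s|^{1/2})$. By \eqref{eq:Jnorm} the increments of $U^V$ obey
the same bound. They are Gaussian, so their fourth moments are $O(|t-s|^2)$, and
Kolmogorov's continuity theorem applies. The same holds for each iterate $X^n$,
$n\ge1$.
\end{remark}

\section{Existence and uniqueness of stationary solutions}\label{sec:stat}

Following \cite[Section 4]{ftc}, we now take $t_0=-\infty$.

\begin{assumption}\label{ass:stat}
The $S_\beta$ are bounded and Lipschitz, $L$, $F$ and $I$ are constant, and all the
eigenvalues of $L$ have negative real part.
\end{assumption}

There are then $c,\lambda>0$ such that $\|e^{Lu}\|\le ce^{-\lambda u}$ for $u\ge0$,
and we put $M=\int_0^\infty\|e^{Lu}B\|\,du$. In this section $\C$ is the Polish
space $C((-\infty,T],\R^d)$ with the topology of locally uniform convergence, $W$
is a two-sided Brownian motion, and $Y$ is the stationary Ornstein--Uhlenbeck
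process $Y_t=\int_{-\infty}^te^{L(t-s)}(BI\,ds+F\,dW_s)$. We let $\Fs(\nu)$ be the
law of
\begin{equation}\label{eq:Fstat}
Y_t+\int_{-\infty}^te^{L(t-s)}BU_s\one\,ds,\qquad t\le T,
\end{equation}
where $U$ is an effective interaction process for $\nu$. Since
$\E\int_{-\infty}^Te^{\lambda s}|U_s\one|\,ds<\infty$, this process is continuous.
As in Section~\ref{sec:model}, its law is Gaussian and depends only on $\nu$.

\begin{theorem}\label{thm:stat}
If Assumption~\ref{ass:stat} holds and $\ell M<1$, then $\Fs$ has exactly one fixed
point in $\M(\C)$. It is Gaussian and stationary, and the iterates of every
$\nu\in\M(\C)$ converge weakly to it.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:field} holds unchanged. Let $\Psi(X)$ be the process
\eqref{eq:Fstat} with $U=U^X$, so that $\Law(\Psi X)=\Fs(\Law X)$. Put
$\delta(X,X')=\sup_{t\le T}\|X_t-X'_t\|_2$. By Minkowski's inequality and
\eqref{eq:lip}, $\delta(\Psi X,\Psi X')\le M\min\{2b,\ell\,\delta(X,X')\}$, whence
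\[
\delta(\Psi^nX,\Psi^nX')\le2bM(\ell M)^{n-1},\qquad n\ge1 .
\]
For $a\le t\le T$ and $s\le t$ we have $\|e^{L(t-s)}\|\le ce^{-\lambda(a-s)}$.
Therefore
\[
\Big\|\sup_{a\le t\le T}|\Psi(X)_t-\Psi(X')_t|\Big\|_2
\le c\lambda^{-1}e^{\lambda(T-a)}\,\ell\,\delta(X,X').
\]
Take $X'=\Psi X$. The two estimates show that $\Psi^nX$ converges to a continuous
process $V$, almost surely in $\C$ and also for $\delta$. Hence $\Psi V=V$. Next
take $X'=V$, and $X$ with an arbitrary law $\nu$. The same estimates show that
$\Fs^n(\nu)\to\Law(V)$ weakly, which gives uniqueness as before.

Finally, $Y$ is stationary, and shifting $U$ in time gives an effective interaction
process for the shifted law. So $\Fs$ commutes with the shifts
$x\mapsto x(\cdot-h)$, $h\ge0$. Its unique fixed point is therefore invariant under
them.
\end{proof}

\begin{remark}
The constant $1$ cannot be increased under Assumption~\ref{ass:stat}. Consider the
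model of \cite{scs}: $k=P=1$, $L=-1/\tau$, $\bar J=F=I=0$ and $S(x)=\tanh(gx)$,
with $g,\sigma,\tau>0$. Here $\ell M=g\sigma\tau$. If $\zeta$ is standard Gaussian,
the time-independent process $r\zeta$ is a fixed point as soon as
$r^2=\sigma^2\tau^2\,\E[\tanh^2(gr\zeta)]$. This holds for $r=0$. The ratio of the
right-hand side to $r^2$ tends to $(g\sigma\tau)^2$ as $r\to0$ and to $0$ as
$r\to\infty$. So when $g\sigma\tau>1$ there is a second, positive root, and
uniqueness fails.
\end{remark}

The stationary theorem of \cite{ftc} uses a different contraction condition, whose
constants are not all explicit. We do not claim that either condition implies the
other.

\section{Convergence rate of the algorithm}\label{sec:algo}

We return to a finite interval. The algorithm of \cite[Section 5]{ftc} computes the
mean $\mu^n(t)$ and the covariance $C^n(t,s)$ of $\F_k^n(\nu)$. Let $\mu$ and $C$
be those of $\nu_*$. The next bounds concern the exact iterates, before time is
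discretized.

\begin{proposition}
Under Assumption~\ref{ass:main}, if $Z_0$ is square integrable, then for all
$n\ge1$ and $s,t\in[t_0,T]$,
\[
|\mu^n(t)-\mu(t)|\le\varepsilon_n,\qquad
\|C^n(t,s)-C(t,s)\|\le2\kappa b\,(T-t_0)\,\varepsilon_n .
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:rate}. In the notation of that inequality,
write $\Psi^nX'=Y+R^n$ and $V=Y+R$. Both $R^n$ and $R$ are independent of $Y$, so
\[
C^n(t,s)-C(t,s)=\Cov(R^n_t-R_t,R^n_s)+\Cov(R_t,R^n_s-R_s).
\]
By \eqref{eq:lip}, $\|R^n_s\|_2$ and $\|R_t\|_2$ are at most $\kappa b\,(T-t_0)$.
The Cauchy--Schwarz inequality and \eqref{eq:rate} give the second bound.
\end{proof}

\section{Discussion}

To compare two Gaussian processes one has to choose square roots of their
covariances. In \cite{ftc} the choice is the Cholesky factor of each two-time
covariance matrix. This factor is not Lipschitz near singular matrices, and the
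matrix is singular whenever the two times coincide. The lower bounds and the
singular integrals are there to control this. A proof by coupling avoids the
singularity, but it chooses a new coupling for each pair of laws, and then needs a
complete metric space in which to pass to the limit.

The covariance \eqref{eq:moments}, however, is given as a Gram matrix, so the firing
rates are already a square root of it. Formula \eqref{eq:J} uses this square root
for all processes at once, and it is linear. The independence of the field from the
noise is built in, since $\J_\ab$ takes its values in the closed span of the
constants and the $\xi_j^\ab$. What remains is the usual proof of the
Cauchy--Lipschitz theorem. It takes place in the uniform norm, which is why weak
convergence on $\C$ needs no separate argument.

\section{Conclusion and further work}

For bounded Lipschitz rate functions, the well-posedness of the mean-field
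equations on a finite interval comes down to the boundedness of the operators
$\J_\ab$. As no nondegeneracy is used, Theorem~\ref{thm:main} covers the noiseless
network of \cite{scs}. It also covers the second-order Jansen--Rit equations
discussed in \cite{ftc}, with noise acting on the derivatives only. Both lie
outside the hypotheses of the theorem in \cite{ftc}. Our argument says nothing
about stationary solutions when $\ell M\ge1$, a range which includes the chaotic
regime of \cite{scs}. It would be interesting to know whether the operator form of
the equations is of use there.

\appendix
\section{Table of constants}\label{app:constants}

\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Constant & Role & Introduced\\
\hline
$c_\ab$ & bound on the norm of $\J_\ab$ & in equation \eqref{eq:Jnorm}\\
$b$ & $L^2$ bound on the field & before Lemma~\ref{lem:field}\\
$\ell$ & Lipschitz constant of the field & before Lemma~\ref{lem:field}\\
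$\kappa$ & bound on the resolvent & before Lemma~\ref{lem:picard}\\
$\varepsilon_n$ & error after $n$ iterations & before Theorem~\ref{thm:main}\\
$M$ & integral of the norm of the filter & after Assumption~\ref{ass:stat}\\
\hline
\end{tabular}
\end{center}

\end{document}
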